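# Asymptotic Normality and Rates of Convergence for Ensembles of Empirical Risk Minimizers without a Variance Ratio Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging an unstable learner over subsamples of size $s$ from $n$ observations is a standard way to obtain both accurate predictions and error bars. The central limit theorems behind these error bars require the *variance ratio* of the base learner, its variance divided by that of its Hájek projection, to be small compared with $n/s$. For adaptive learners this is usually assumed, although the ratio can be almost as large as the dimension. We show that when the base learner minimizes a penalized empirical risk, only the logarithm of the ratio matters. The model class and penalty may be nonconvex, and no uniqueness, margin or honesty condition is imposed. The class must lie in a linear space whose leverage is below $s$ by a polylogarithmic factor, and the responses or case weights must have a small Gaussian component. Unless its variance is superpolynomially small, the ensemble is then asymptotically normal, with a consistent jackknife variance estimate, for $s$ within polylogarithmic factors of $n$. The Berry–Esseen rate is $\sqrt{s/n}$ up to logarithms, on average over test points weighted by their variance. For Gaussian data the dimension may be exponential in a power of $n$. A three-dimensional example shows that the conclusion fails for greedy learners.

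## 1 Introduction

Bagging [1] and random forests [2] fit a learner to many resampled versions of the training data and average the results. They help most when the learner makes discontinuous choices, such as which variables to include or where to split. Those same choices make the distribution of a single fit intractable, so it is natural to ask whether averaging restores a Gaussian limit.

Bühlmann and Yu [3] analyzed this smoothing effect for hard thresholding and stumps. Friedman and Hall [4] argued, for smooth estimators, that bagging shrinks the nonlinear part of a statistic. Efron [5] proposed bagging as a means of obtaining standard errors after model selection.

A general theory came from treating subsampled ensembles as U-statistics of growing order. Mentch and Hooker [6] considered subsamples of size $s=o(\sqrt n)$, and Wager and Athey [7] reached $s=n^\beta$, $\beta<1$, for honest and regular trees. Peng, Coleman and Mentch [8] reduced the problem, for any base learner, to the condition that $s/n$ times the variance ratio tends to zero. They bounded the ratio for nearest neighbors and for non-adaptive and double sample trees, and they singled out adaptive learners as the open case. Conditions of this kind also underlie high-dimensional approximations [9], variance estimation [10, 11] and inference for neural network ensembles [12]. Normal limits for single regularized estimators are known under convex penalties and Gaussian designs [13].

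Here we treat base learners that solve an optimization problem, such as optimal classification trees [14], dyadic decision trees [15], empirical welfare maximizers [16] and best subset rules. Their variance ratio can be so large that the condition of [8] stops near $s=\sqrt n$. We prove that their ensembles are nevertheless asymptotically normal for $s$ almost as large as $n$. The bounds are non-asymptotic and uniform over classes, penalties and distributions. In particular, they hold at null and tied configurations, where model selection is least stable.

The reason is that an optimizer is the gradient of a convex function of the data averages, however nonconvex its class may be. We show that the linear part of such a gradient controls all of its low-order nonlinear parts. Subsampling removes the high-order parts.

Section 2 sets up the problem. Section 3 gives the main theorems, the inequality for convex functions on which they rest, and examples marking their limits. Section 4 gives Berry–Esseen bounds and variance estimation. All proofs are in the appendices.

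## 2 Background

Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. A base learner uses $s$ observations symmetrically, together with independent randomness $\omega$, to produce a prediction $h_x(Z_1,\dots,Z_s;\omega)$ at $x$. The complete ensemble and its mean are

$$
U(x)=\binom ns^{-1}\sum_{|S|=s}\mathbb E_\omega\, h_x(Z_S;\omega),\qquad \theta(x)=\mathbb E\,U(x).
$$

Write $\zeta_s(x)=\operatorname{var}h_x$ and $\zeta_1(x)=\operatorname{var}\mathbb E[h_x\mid Z_1]$. If $h^{(j)}_x$ is the $j$th term in the H-decomposition of $\mathbb E_\omega h_x$, then

$$
\operatorname{var}U(x)=\sum_{j=1}^s v_j(x),\qquad
v_j(x)=\binom sj^2\binom nj^{-1}\mathbb E(h_x^{(j)})^2\le\Big(\frac sn\Big)^j\binom sj\mathbb E(h_x^{(j)})^2. \tag{1}
$$

The first term, $\sigma^2(x):=v_1(x)=s^2\zeta_1(x)/n$, is the variance of the Hájek projection. Since $\sum_j\binom sj\mathbb E(h_x^{(j)})^2\le\zeta_s(x)$, the other terms total at most $(s/n)^2\zeta_s(x)$. This gives the condition of [8]:

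$$
\frac sn\cdot\frac{\zeta_s}{s\zeta_1}\to0. \tag{2}
$$

Condition (2) allows for all of the nonlinear variance to sit at order two. For the following learners it cannot do so when the ratio is large.

**Definition 1 (optimizing base learner).** A base learner is *optimizing* if $h_x=\hat f(x)$, where

$$
\hat f\in\arg\max_{f\in\mathcal F_\omega}\Big\{\sum_{i=1}^sY_if(X_i)-\operatorname{pen}_\omega(f)\Big\}.
$$

Here $\mathcal F_\omega$ is a nonempty compact subset of the unit ball of $L^2(P_X)$, and $\operatorname{pen}_\omega$ is finite and lower semicontinuous. Ties are broken in any measurable symmetric way.

The dependence on $\omega$ allows, for instance, a random subset of features. We make two assumptions.

**(A1)** $Y=Y^\circ+\eta\xi$, where $|Y^\circ|\le1$, $0<\eta\le1$, and $\xi\sim N(0,1)$ is independent of $(X,Y^\circ)$.

**(A2)** All the classes $\mathcal F_\omega$ lie in one $d$-dimensional subspace of $L^2(P_X)$, which has an orthonormal basis $\psi=(\psi_1,\dots,\psi_d)$ with $|\psi(x)|^2\le D$ for all $x$.

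We call $D$ the leverage. Always $d\le D$. The law of $(X,Y^\circ)$ is otherwise arbitrary, and the analyst can arrange (A1) by attaching a case weight $1+\eta\xi_i$ to each observation. Three cases show the scope of the definition.

- **Classification.** With $\pm1$ labels, $\pm1$-valued rules and these case weights, $\hat f$ minimizes the penalized weighted misclassification error. Then $U(x)$ is the voting margin.
- **Gaussian responses.** With a bounded regression function and Gaussian errors, (A1) holds after rescaling and no weights are needed. This covers welfare maximization. It also covers least squares when the quadratic term is computed from a fixed design law and absorbed into the penalty.
- **General losses.** Rename the whole observation $X$, take $Y^\circ=1$, and let $\mathcal F$ consist of the negative loss functions. This is weighted penalized empirical risk minimization with any bounded loss satisfying (A2). Here $-U$ is the ensemble's average loss at a test observation.

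Assumption (A2) restricts only the linear span of the class. Trees of depth $k$ on $p$ uniform binary features have $D=\sum_{j\le k}\binom pj$, by the monomial basis. Dyadic trees of depth $k$ on the uniform cube have $D\le2^k\binom{k+p}p$, by the Haar basis. If the design density is only bounded below by $b$, these bounds are divided by $b$. On a finite feature space whose points have probability at least $1/D$, every class satisfies (A2).

Throughout, $c,C,C_0,C_1,\dots$ are positive absolute constants. We write $\|\cdot\|$ for the Euclidean norm of a matrix or tensor, and $G,G',G''$ for standard Gaussian vectors.

## 3 Asymptotic Normality

Let $v=\int\operatorname{var}U(x)\,dP_X(x)$ be the integrated variance of the ensemble. Let $\mathcal K(x)$ be the Kolmogorov distance between $(U(x)-\theta(x))/\sigma(x)$ and $N(0,1)$. Let $\nu$ be the probability measure on test points with $d\nu\propto\sigma^2\,dP_X$.

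**Theorem 1.** *Let the base learner be optimizing, and suppose that (A1) and (A2) hold, $n\ge3$ and $v>0$. Put*

$$
L=\log\frac nv,\qquad \delta=\frac{sL^3}{n\eta^4},\qquad \delta'=\frac{DL^7}{s\eta^4}.
$$

*If $\delta,\delta'\le c$, then*

$$
\int\sum_{j\ge2}j\,v_j(x)\,dP_X(x)\le C\delta v. \tag{3}
$$

*Moreover, there is a deterministic positive semidefinite kernel $w$ such that*

$$
\int\mathbb E\Big[U(x)-\theta(x)-\frac1n\sum_{i=1}^n\big\{w(x,X_i)Y_i-\mathbb E[w(x,X)Y]\big\}\Big]^2dP_X(x)\le C(\delta+\delta')v. \tag{4}
$$

*Along any sequence of such problems with $\delta\to0$, we have $\int\mathcal K\,d\nu\to0$.*

**Remark 1.** Suppose that $v\ge n^{-A}$ for some fixed $A$. This excludes only ensembles that are deterministic to every polynomial precision. For fixed $\eta$, the conditions then reduce to

$$
D\log^7n\ll s\ll n/\log^3n .
$$

The variance ratio enters only through $L$. If $s=n^\beta$ with $\beta<1$ and $D\le s^{1-\alpha}$ with $\alpha>0$, then $\eta$ may decay like a power of $n$, so the case weights tend uniformly to one. By (4), the ensemble then fluctuates like a linear smoother, although every base learner selects its model using the responses.

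For Gaussian observations, no bound on the leverage is needed. Let $Z_i\sim N(\mu,I_d)$, and let the base learner return

$$
h\in\arg\min_{b\in\mathbb R^d}\Big\{\frac12\sum_{i=1}^s|Z_i-b|^2+\operatorname{pen}(b)\Big\}, \tag{5}
$$

where $\operatorname{pen}:\mathbb R^d\to[0,\infty]$ is lower semicontinuous and not identically infinite. This includes least squares over any nonempty closed set. In this model $U$ and $\theta$ are vectors, $\zeta_s$ and $\zeta_1$ are summed over coordinates, and $\kappa=\zeta_s/(s\zeta_1)$ is the variance ratio.

**Theorem 2.** *In model (5), suppose that $\zeta_s>0$ and put $K=C_0\log^2(ed)\log(ed\kappa)$. If $K^2\le s\le n/(8K)$, there is a deterministic positive semidefinite matrix $M$ such that*

$$
\mathbb E\big|U-\theta-M(\bar Z_n-\mu)\big|^2\le CK\Big(\frac sn+\frac1s\Big)\frac{s^2\zeta_1}n .
$$

*If also $K(s/n+1/s)\to0$ and $x\sim N(0,I_d)$ is an independent test point, then the conditional law given $x$ of the standardized prediction $x^\top U$ tends to $N(0,1)$ in probability.*

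### 3.1 The Role of Convexity

A maximum of affine functions is convex, and its gradient is the maximizer. Both theorems follow from this observation and the next inequality.

**Theorem 3.** *Let $\Psi:\mathbb R^d\to\mathbb R$ be convex, with gradient of at most linear growth. Put*

$$
m(y)=\mathbb E\nabla\Psi(y+G),\qquad T_k=\nabla^km(0),\qquad V=\mathbb E|\nabla\Psi(G)-m(0)|^2 .
$$

*For $0<\epsilon\le1$, let $K=C_0\log^2(ed)\log(ed/\epsilon)$. Then for $0\le t\le1/K$,*

$$
\sum_{k\ge1}\frac{t^k}{k!}\|T_{k+1}\|^2\le Kt\,\big(\|T_1\|^2+\epsilon V\big). \tag{6}
$$

The $T_k$ are the Hermite coefficients of $\nabla\Psi$, and $V=\sum_{k\ge1}\|T_k\|^2/k!$. Thus (6) says that the variance at each low order exceeds the linear variance by at most logarithmic factors. We need the bound to be linear in $\|T_1\|^2$, since any smaller power would bring back a power of the variance ratio.

The closest precedents are the level inequalities for monotone Boolean functions of Talagrand [17], Benjamini, Kalai and Schramm [18], and Keller and Kindler [19]. An analogy between monotonicity and Gaussian convexity is developed in [20]. The monotone arguments work coordinate by coordinate, using that each partial derivative is nonnegative. A Hessian is nonnegative only as a matrix, so a different argument is required. Ours uses its positivity twice, and between the two uses it exchanges which indices of the fourth derivative belong to the Hessian.

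### 3.2 Variance Ratio Behavior

Convexity also bounds the ratio itself, under the kind of kurtosis condition used in [8].

**Proposition 1.** *In model (5) with $\zeta_s>0$, let $\gamma=\mathbb E|h-\theta|^4/\zeta_s^2$. Then $\kappa\le\pi^2\gamma d/4$.*

When $\gamma$ is bounded, or polynomial in $d$, Theorem 2 therefore gives normality for $\log^6(ed)\ll s\ll n/\log^3(ed)$, at every $\mu$. The next example shows that Proposition 1 is nearly sharp and that a logarithm in Theorem 2 is necessary.

**Example 1 (best single coordinate).** Take $\mu=0$ and least squares over $\{e_1,\dots,e_d\}$, with $d\to\infty$ and $s\gg\log^3d$. Then

$$
\kappa\sim\frac d{2\log d},\qquad \frac{\mathbb E|U-\theta|^2}{s^2\zeta_1/n}\ge(1-o(1))\Big(1+\frac sn\log d\Big).
$$

For $d=s$, condition (2) requires $s\ll\sqrt{n\log n}$, while Theorem 2 allows $s\ll n/\log^3n$. The Hájek variance is wrong once $s$ reaches order $n/\log n$.

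**Example 2 (a greedy learner).** Take $d=3$ and $\mu=(0,0,1)$. Regard coordinates 1 and 2 as main effects, and coordinate 3 as an interaction that may enter only after coordinate 1. Given the subsample mean $z$, a greedy learner returns $(z_1,0,z_3)$ if $|z_1|>|z_2|$, and $(0,z_2,0)$ otherwise. If $\sqrt n\ll s\ll n$, then

$$
\frac ns(U-\theta)\rightsquigarrow\frac{G_1^2-G_2^2}{2\pi}\,e_3 .
$$

Global optimization therefore cannot be replaced by greedy search.

**Remark 2.** Some averaging over test points is also necessary. Take $\mu=0$, $\sqrt n\ll s\ll n$, and least squares over the three points $0$ and $(b,\pm1)/\sqrt s$. If $b\downarrow0$ fast enough, the calculation for Example 2 gives the first coordinate of $U$ a centered chi-square limit. That coordinate carries a vanishing share of the variance.

## 4 Berry–Esseen Bounds

### 4.1 Bounds for Complete Ensembles

Let $U^{(-i)}$ be the complete ensemble computed without observation $i$. The jackknife variance estimate is

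$$
\hat\sigma^2(x)=\frac{n-1}n\sum_{i=1}^n\{U^{(-i)}(x)-U(x)\}^2 .
$$

**Theorem 4.** *Under the assumptions of Theorem 1, including $\delta,\delta'\le c$,*

$$
\int\mathcal K(x)\,d\nu(x)\le C\sqrt\delta,\qquad \int\mathbb E\Big|\frac{\hat\sigma^2(x)}{\sigma^2(x)}-1\Big|\,d\nu(x)\le C\sqrt\delta .
$$

In the setting of Remark 1 with fixed $\eta$, the rate is $\sqrt{s/n}\,\log^{3/2}n$. Up to the logarithm, this matches the remainder term that [8] obtains when the variance ratio is bounded.

When $\delta\to0$, Slutsky's lemma shows that the intervals $U(x)\pm z_{\alpha/2}\hat\sigma(x)$ have asymptotically exact coverage of $\theta(x)$ outside a set of vanishing $\nu$-measure. In terms of the design law, Markov's inequality gives, for every $a>0$,

$$
P_X\{x:\sigma^2(x)\ge av,\ \mathcal K(x)>a\}\le C\sqrt\delta/a^2 .
$$

### 4.2 Bounds for Incomplete Ensembles

Let $U_N(x)$ average $N$ base learners, each with an independently drawn subsample and its own $\omega$. Let $\mathcal K_N(x)$ be the Kolmogorov distance between $N(0,1)$ and

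$$
\frac{U_N(x)-\theta(x)}{\sqrt{\sigma^2(x)+\zeta_s(x)/N}} .
$$

The conditioning argument of [21, 8] transfers Theorem 4 to this statistic without reintroducing the variance ratio.

**Proposition 2.** *If $\sigma(x)>0$ and $\gamma(x)=\mathbb E(h_x-\theta(x))^4/\zeta_s(x)^2$, then*

$$
\mathcal K_N(x)\le\mathcal K(x)+C\big\{\gamma(x)^{3/4}N^{-1/2}+(\gamma(x)s/n)^{1/2}\big\}.
$$

## 5 Discussion

For optimizing base learners, a large variance ratio is compatible with asymptotic normality at nearly every subsample size. Their excess variance lies at high orders of the H-decomposition, where subsampling removes it.

The results have limits. They do not cover greedy CART, and Example 2 shows that no equally general statement holds for greedy learners. As in [6, 8], the intervals concern the expected prediction, and we make no claim about bias. For losses that are nonlinear in the prediction, Theorem 1 describes the averaged loss function rather than the averaged prediction. We do not know whether the Gaussian component in (A1) can be dropped, or whether the three logarithms in Theorem 2 can be reduced to the one that Example 1 requires.

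## A Proofs in Section 3

### A.1 A Third-Derivative Inequality

We use the following bound [22, Theorem 1.5]. If $A_k$ are fixed $d_1\times d_2$ matrices, and both $\sum A_kA_k^\top$ and $\sum A_k^\top A_k$ have operator norm at most $r^2$, then

$$
\Pr\Big(\Big\|\sum_kG_kA_k\Big\|_{\rm op}>r\sqrt\lambda\Big)\le(d_1+d_2)e^{-\lambda/2}. \tag{7}
$$

Iterating such a bound to control a matrix chaos is an idea of Haagerup and Pisier [23].

**Lemma 1.** *Let $\Psi$ be smooth and convex, with derivatives of polynomial growth, and let $H=\nabla^2\Psi(G)$. For $0<\epsilon\le1$,*

$$
\|\mathbb E\nabla^3\Psi(G)\|^2\le\Lambda\big(\|\mathbb EH\|^2+\epsilon\,\mathbb E\|H\|^2\big),\qquad \Lambda=C\log^2(ed)\log(ed/\epsilon).
$$

*Proof.* Write $T=\mathbb E\nabla^3\Psi(G)$, $\bar H=\mathbb EH$, $\alpha=\|\bar H\|$ and $\beta=(\mathbb E\|H\|^2)^{1/2}$. Assume $T\ne0$, and let $R=T/\|T\|$, a symmetric tensor of norm one.

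*Step 1: sorting the indices.* The Gram matrix $\Sigma_{ii'}=\sum_{j,k}R_{ijk}R_{i'jk}$ has trace one. After a rotation, we may assume that it is diagonal. Let $q$ be the least integer with $4^q\ge d$, and put $r_a=2^{-a}$. For $0\le a<q$, let

$$
I_a=\{i:r_a^2/4<\Sigma_{ii}\le r_a^2\},
$$

and let $I_q$ contain the remaining indices. Then $\sum_ar_a^2|I_a|\le5$. By Cauchy–Schwarz, the numbers $t_a=r_a\sum_{i\in I_a}\bar H_{ii}\ge0$ satisfy

$$
\sum_at_a\le\sqrt5\,\alpha. \tag{8}
$$

For $a\le b$, let $Q^{ab}$ equal $R$ on $I_a\times I_b\times\bigcup_{l\ge b}I_l$ and zero elsewhere. The products $R_{ijk}T_{ijk}$ are nonnegative and symmetric, so

$$
\|T\|=\langle R,T\rangle\le6\sum_{a\le b}\langle Q^{ab},T\rangle. \tag{9}
$$

Fix $a\le b$ and write $Q=Q^{ab}$. Let $|Q|_l$ be the operator norm of $Q$, viewed as a matrix whose rows are indexed by its $l$th index. Each of these matrices is a submatrix of one with Gram matrix $\Sigma$. Hence

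$$
|Q|_1\le r_a,\qquad |Q|_2,\ |Q|_3\le r_b\le r_a. \tag{10}
$$

*Step 2: first use of positivity.* Let $A_{jk}=\sum_iG_iQ_{ijk}$, and let $A_j$ be the $j$th row of $A$, written as a column vector. Gaussian integration by parts gives

$$
\langle Q,T\rangle=\mathbb E\sum_{j\in I_b}e_j^\top HA_j .
$$

Since $H\succeq0$, Cauchy–Schwarz yields

$$
\langle Q,T\rangle^2\le\frac{t_b}{r_b}\,\mathbb E\langle A^\top A,H\rangle. \tag{11}
$$

*Step 3: exchanging indices.* Integrating by parts twice more,

$$
\mathbb E\langle A^\top A,H\rangle=\langle S,\bar H\rangle+\sum_{i,i',j,k,k'}Q_{ijk}Q_{i'jk'}\,\mathbb E\,\partial_{ii'kk'}\Psi(G), \tag{12}
$$

where $S_{kk'}=\sum_{i,j}Q_{ijk}Q_{ijk'}$. In the semidefinite order, $S$ is at most the restriction of $\Sigma$ to $\bigcup_{l\ge b}I_l$. Therefore

$$
\langle S,\bar H\rangle\le\sum_{l\ge b}r_lt_l\le\sqrt5\,r_b\alpha .
$$

In the last term of (12), we now let $i,i'$ index the Hessian and move the derivatives in $k,k'$ onto the Gaussian density. Write $G=(G'+G'')/\sqrt2$ with $G',G''$ independent, so that $\mathbb E\,\partial_{kk'}F(G)=2\,\mathbb E[G'_kG''_{k'}F(G)]$. Put

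$$
Q_k=(Q_{ijk})_{i,j},\qquad B(g)=\sum_kg_kQ_k,\qquad \Xi=B(G')B(G'')^\top .
$$

The last term of (12) equals $2\,\mathbb E\langle\Xi,H\rangle$, and $\Xi$ is supported on $I_a\times I_a$.

*Step 4: the norm of $\Xi$.* We claim that

$$
\Pr(\|\Xi\|_{\rm op}>\lambda r_ar_b)\le6d^2e^{-\lambda/2}. \tag{13}
$$

By (10), $\sum Q_kQ_k^\top\preceq r_a^2I$ and $\sum Q_k^\top Q_k\preceq r_b^2I$. So (7) shows that $B=B(G')$ satisfies $\|B\|_{\rm op}\le\sqrt\lambda\,r_a$, except with probability $2de^{-\lambda/2}$.

Next consider the $d\times d^2$ matrix

$$
F=[Q_1B^\top,\dots,Q_dB^\top]=\sum_lG'_lF_l,\qquad F_l=[Q_1Q_l^\top,\dots,Q_dQ_l^\top].
$$

On one side,

$$
\sum_lF_lF_l^\top=\sum_kQ_k\Big(\sum_lQ_l^\top Q_l\Big)Q_k^\top\preceq r_a^2r_b^2I .
$$

On the other, for $u=(u_{ki'})\in\mathbb R^{d^2}$,

$$
(F_lu)_i=\sum_{i',j}Q_{i'jl}\Big(\sum_kQ_{ijk}u_{ki'}\Big).
$$

Each of these two contractions has norm at most $|Q|_3$. Hence $\sum_l|F_lu|^2\le r_b^4|u|^2\le r_a^2r_b^2|u|^2$. By (7), $\|F\|_{\rm op}\le\sqrt\lambda\,r_ar_b$, except with probability $(d+d^2)e^{-\lambda/2}$.

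Given $G'$, the matrix $\Xi=\sum_kG''_kBQ_k^\top$ is a Gaussian series. Its two variance matrices are $B(\sum Q_k^\top Q_k)B^\top$ and $FF^\top$. Off the two exceptional events, both have norm at most $\lambda r_a^2r_b^2$. A third application of (7) proves (13).

*Step 5: second use of positivity.* Since $H\succeq0$,

$$
\langle\Xi,H\rangle\le\|\Xi\|_{\rm op}\sum_{i\in I_a}H_{ii}.
$$

On the exceptional event in (13), we use instead $\|\Xi\|\le r_b^2|G'||G''|$ and Hölder's inequality. With $\lambda=C\log(ed/\epsilon)$, this gives

$$
\mathbb E\langle\Xi,H\rangle\le\lambda r_bt_a+2dr_b(6d^2e^{-\lambda/2})^{1/4}\beta\le r_b(\lambda t_a+\sqrt\epsilon\,\beta).
$$

Substituting into (11) and (12),

$$
\langle Q^{ab},T\rangle^2\le t_b\big(\sqrt5\,\alpha+2\lambda t_a+2\sqrt\epsilon\,\beta\big).
$$

Apply Cauchy–Schwarz to the at most $(q+1)^2$ terms of (9), and use (8):

$$
\|T\|^2\le C(q+1)^2\alpha\big\{\lambda\alpha+(q+1)(\alpha+\sqrt\epsilon\,\beta)\big\}.
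$$

Since $q+1\le C\log(ed)$, the lemma follows. ∎

### A.2 Proof of Theorem 3

As in stochastic localization [24], a third-order bound gives a differential inequality along the heat flow. For $0\le t<1$, let $\Psi_t(y)=\mathbb E\Psi(y+\sqrt{1-t}\,G)$, and put

$$
u(t)=\sum_{k\ge0}\frac{t^k}{k!}\|T_{k+1}\|^2 .
$$

Parseval's identity $\mathbb E\|F(G)\|^2=\sum_k\|\mathbb E\nabla^kF(G)\|^2/k!$ gives

$$
u(t)=\mathbb E\|\nabla^2\Psi_t(\sqrt t\,G)\|^2,\qquad u'(t)=\mathbb E\|\nabla^3\Psi_t(\sqrt t\,G)\|^2 .
$$

Also $u(1/2)\le V$, because $(k+1)2^{-k}\le1$.

Let $t\le1/4$ and $r^2=1/2-t\ge1/4$. Lemma 1, applied to $g\mapsto\Psi_{1/2}(y+rg)$, gives

$$
r^2\|\nabla^3\Psi_t(y)\|^2\le\Lambda\big\{\|\nabla^2\Psi_t(y)\|^2+\epsilon\,\mathbb E\|\nabla^2\Psi_{1/2}(y+rG)\|^2\big\}.
$$

Averaging over $y\sim N(0,tI)$ yields $u'(t)\le4\Lambda(u(t)+\epsilon V)$. We may assume $\Lambda\ge1$. For $t\le1/(8\Lambda)$, Gronwall's inequality gives

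$$
u(t)-u(0)\le(e^{4\Lambda t}-1)(u(0)+\epsilon V)\le8\Lambda t\,(u(0)+\epsilon V).
$$

This is (6) with $K=8\Lambda$. ∎

### A.3 Proof of Theorem 1

Identify functions with their coefficient vectors in the basis $\psi$, and write $h=\mathbb E_\omega\hat f$, so that $|h|\le1$. Set

$$
\rho=\frac sn,\qquad \epsilon=e^{-6L},\qquad J=\lceil10L\rceil,\qquad p_0=\epsilon^2(16s)^{-J},
$$

$$
K=\frac{C_1L^3}{\eta^2},\qquad \tau=\rho+\frac{C_2L^4D}s .
$$

We choose $C_1$ and $C_2$ large, and then $c$ small. Since $v\le1$, we have $L\ge\log n\ge1$. The hypotheses give $\rho\le1/4$, $J\le s/2$, $d\le s$, $\eta^{-4}\le s$ and $\log(1/p_0)\le CL^2$. They also make

$$
K\tau/\eta^2=C_1(\delta+C_2\delta') \tag{14}
$$

as small as we wish.

Let $y_i=s^{-1/2}\{Y_i\psi(X_i)-\mathbb E[Y\psi(X)]\}$. By (A1) and (A2),

$$
\frac{\eta^2}sI\preceq\operatorname{cov}(y_i)\preceq\frac2sI,\qquad |y_i|\le\sqrt{D/s}\,(2+|\xi_i|). \tag{15}
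$$

*Step 1: extracting a Gaussian.* The function

$$
\Psi_\omega(y)=\max_{f\in\mathcal F_\omega}\big\{\langle f,\,y+\sqrt s\,\mathbb E[Y\psi(X)]\rangle-\operatorname{pen}_\omega(f)/\sqrt s\big\}
$$

is convex and 1-Lipschitz. Whenever it is differentiable at $y_1+\dots+y_s$, its gradient there is $\hat f$.

Let $\mathcal E$ be the event that $\sum_{J<i\le s}\psi(X_i)\psi(X_i)^\top\succeq(s/4)I$. The matrix Chernoff bound [22, Theorem 1.1] states that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $D$ and with total mean $\ell I$, has an eigenvalue below $\ell/2$ with probability at most $de^{-\ell/(8D)}$. Hence

$$
\Pr(\mathcal E^c)\le de^{-s/(16D)}\le p_0 .
$$

On $\mathcal E$, and given all the $(X_i,Y_i^\circ)$, the sum $\sum_{J<i\le s}y_i$ is Gaussian with covariance at least $(\eta^2/4)I$. Its law given $\mathcal E$ is therefore that of $W+\eta G/2$, for some $W$ independent of $G$. In particular it has a density, so ties do not matter on $\mathcal E$. Define

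$$
\Psi(y)=\mathbb E[\Psi_\omega(y+W)-\Psi_\omega(W)],\qquad m(y)=\mathbb E\nabla\Psi(y+\eta G/2).
$$

Then $\Psi$ is convex and 1-Lipschitz, and

$$
\big|\mathbb E[h\mid Z_1,\dots,Z_J]-m(y_1+\dots+y_J)\big|\le2p_0. \tag{16}
$$

Let $T_k=\nabla^km(0)$ and $a=\|T_1\|^2+\epsilon$. Apply Theorem 3 to $g\mapsto(2/\eta)\Psi(\eta g/2)$, with $\epsilon\eta^2/4$ in place of $\epsilon$. Its coefficients are $(\eta/2)^kT_k$, and its value of $V$ is at most one. After rescaling $t$, we obtain

$$
\sum_{k\ge1}\frac{t^k}{k!}\|T_{k+1}\|^2\le Kta\qquad(0\le t\le1/K). \tag{17}
$$

*Step 2: finite differences.* For $1\le j\le J$, define

$$
\Delta_j=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,m\Big(\sum_{i\in I}y_i+\sum_{j<i\le J}y_i\Big),
$$

so that $|\Delta_j|\le2^j$. Let $\Pi_j$ be the orthogonal projection onto completely degenerate functions of $Z_1,\dots,Z_j$. Thus $h^{(j)}=\Pi_jh$. The projection annihilates every term of $\Delta_j$ except the one with $|I|=j$. By (16),

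$$
\mathbb E|h^{(j)}-\Pi_j\Delta_j|^2\le4p_0^2. \tag{18}
$$

Let $\mathcal B$ be the event that $\sum_{i\le J}|y_i|\le\sqrt\tau$. By (15), it fails only if $2+|\xi_i|>\sqrt{C_2}\,L/11$ for some $i\le J$. So $\Pr(\mathcal B^c)\le p_0$ when $C_2$ is large.

The function $m$ is a Gaussian convolution of a bounded function, so its Taylor series converges everywhere. With $z_t=\sum_{i\le j}t_iy_i+\sum_{j<i\le J}y_i$,

$$
\Delta_j=\int_{[0,1]^j}\nabla^jm(z_t)[y_1,\dots,y_j]\,dt=\sum_{r\ge0}\frac1{r!}\int_{[0,1]^j}T_{j+r}[y_1,\dots,y_j,z_t^{\otimes r}]\,dt .
$$

On $\mathcal B$ we have $|z_t|^2\le\tau$, and Cauchy–Schwarz gives

$$
|\Delta_j|^2\le e\sum_{r\ge0}\frac{\tau^r}{r!}\,\|T_{j+r}[y_1,\dots,y_j]\|^2. \tag{19}
$$

Here $T_{j+r}[y_1,\dots,y_j]$ is the tensor left after contracting $j$ of the derivative indices. By independence and (15), its expected squared norm is at most $(2/s)^j\|T_{j+r}\|^2$. Combining this with (18),

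$$
\mathbb E|h^{(j)}|^2\le2e\Big(\frac2s\Big)^j\sum_{r\ge0}\frac{\tau^r}{r!}\|T_{j+r}\|^2+4^{j+1}p_0. \tag{20}
$$

*Step 3: orders two and higher.* By (1), the left side of (3) is at most

$$
\sum_{j\ge2}j\rho^j\binom sj\mathbb E|h^{(j)}|^2 .
$$

Since $\sum_j\binom sj\mathbb E|h^{(j)}|^2\le1$, the orders $j>J$ contribute at most $2^{-J}\le\epsilon$. The terms $4^{j+1}p_0$ in (20) also contribute at most $\epsilon$. For the rest, use $j\le2^j$, $\binom sj\le s^j/j!$, $\rho\le\tau$, and (17) with $t=5\tau$:

$$
\sum_{j\ge2,\ r\ge0}\frac{(4\rho)^j\tau^r}{j!\,r!}\|T_{j+r}\|^2\le\frac{\rho^2}{\tau^2}\sum_{k\ge2}\frac{(5\tau)^k}{k!}\|T_k\|^2\le25K\rho^2a .
$$

Therefore

$$
\int\sum_{j\ge2}j\,v_j\,dP_X\le CK\rho^2a+2\epsilon. \tag{21}
$$

*Step 4: order one.* The term $r=0$ in the expansion of $\Delta_1$ is $T_1y_1$, which $\Pi_1$ fixes. Omitting it from (19) and using (17),

$$
s\,\mathbb E\big[|\Delta_1-T_1y_1|^2\,1_{\mathcal B}\big]\le2eK\tau a .
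$$

Since $\mathbb E|y_1|^4\le1$, the corresponding contribution of $\mathcal B^c$ is at most $s(8p_0+2a\sqrt{p_0})\le CK\tau a$. With (18), this gives

$$
s\,\mathbb E|h^{(1)}-T_1y_1|^2\le CK\tau a. \tag{22}
$$

By (15), $s\,\mathbb E|T_1y_1|^2\ge\eta^2(a-\epsilon)$. Hence

$$
\eta^2a\le\epsilon+2s\,\mathbb E|h^{(1)}|^2+CK\tau a .
$$

By (14), the last term is at most $\eta^2a/2$. Moreover, $\rho s\,\mathbb E|h^{(1)}|^2=\int\sigma^2dP_X\le v$ and $\epsilon\le v$. It follows that

$$
\rho a\le6v/\eta^2. \tag{23}
$$

Now (21), (23) and $\epsilon\le v/n\le\delta v$ prove (3).

For (4), take $w(x,x')=\sqrt s\,\psi(x)^\top T_1\psi(x')$. This kernel is positive semidefinite, because $T_1$ is the Hessian of a convex function. The linear statistic in (4) has coefficient vector $\rho\sum_{i\le n}T_1y_i$. By (22), (23) and (14), its mean squared distance from the Hájek projection $\rho\sum_{i\le n}h^{(1)}(Z_i)$ is at most

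$$
CK\tau\rho a\le C(\delta+\delta')v .
$$

Together with (3), this proves (4). The last assertion of the theorem follows from Theorem 4, which is proved in Appendix B from the estimates above. ∎

### A.4 Proofs for the Gaussian Model

Put $y=\sqrt s(\bar Z_s-\mu)\sim N(0,I_d)$. The estimator (5) maximizes $\langle b,y\rangle$ minus a function of $b$ alone. It is therefore almost surely $\nabla\Psi(y)$ for a convex $\Psi$. Comparison with a fixed point of finite penalty shows that it grows at most linearly in $y$.

With $T_k$ as in Theorem 3, put

$$
W_k=\frac{\|T_k\|^2}{k!},\qquad \Gamma(t)=\sum_{k\ge1}W_kt^k .
$$

Two subsamples sharing $l$ observations give vectors $y$ with correlation $l/s$. Let $\mathcal O$ be the hypergeometric overlap of two independent random subsamples. The Hermite expansion gives

$$
\zeta_s=\Gamma(1),\qquad s\zeta_1=s\Gamma(1/s)\ge W_1,\qquad \mathbb E|U-\theta|^2=\mathbb E\,\Gamma(\mathcal O/s). \tag{24}
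$$

**Proof of Proposition 1.** For smooth $F$, Pisier's inequality [26] states that

$$
\mathbb E|F(G)-\mathbb EF(G)|\le\frac\pi2\,\mathbb E|\nabla F(G)G'|,
$$

with $G'$ independent of $G$. If $\nabla F\succeq0$, the right side is at most $\frac\pi2\mathbb E\operatorname{tr}\nabla F(G)$. Apply this to $F(g)=\nabla\Psi_t(\sqrt t\,g)$ and let $t\uparrow1$:

$$
\mathbb E|h-\theta|\le\frac\pi2\operatorname{tr}T_1\le\frac\pi2\sqrt{dW_1}.
$$

Hölder's inequality gives $\zeta_s\le\gamma(\mathbb E|h-\theta|)^2$. Since $W_1\le s\zeta_1$, the claim follows. ∎

**Proof of Theorem 2.** The ratio $\kappa$ is finite by Proposition 1. Let $\rho=s/n$ and $M=\sqrt s\,T_1$. The projection of $U-\theta$ onto centered linear functions of the data is $M(\bar Z_n-\mu)$, which has mean squared norm $\rho W_1$. By (24), the quantity to be bounded is

$$
\mathbb E\big[\Gamma(\mathcal O/s)-W_1\mathcal O/s\big].
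$$

The left side of (6) equals $\Gamma'(t)-W_1$. Taking $\epsilon=1/\kappa$ and integrating,

$$
\Gamma(t)-W_1t\le Kt^2s\zeta_1\qquad(0\le t\le1/K). \tag{25}
$$

Since $\mathbb E(\mathcal O/s)^2\le\rho^2+\rho/s$, the event $\mathcal O\le s/K$ contributes at most $K(\rho+1/s)\rho s\zeta_1$.

The Chernoff bound $\Pr(\mathcal O\ge l)\le(e\,\mathbb E\mathcal O/l)^l$, for $l\ge\mathbb E\mathcal O$, holds for hypergeometric variables [25]. As $eK\rho\le e^{-1}$ and $s/K\ge K$, the complementary event contributes at most

$$
\zeta_s(eK\rho)^{s/K}\le\kappa s\zeta_1\,e^{4-K}K^2\rho^2\le e^4K\rho^2s\zeta_1 .
$$

The last step uses $\kappa K\le e^K$. This proves the bound.

For the second claim, note that (25) gives $W_1\ge(1-K/s)s\zeta_1$. Given $x$, the linear term is exactly Gaussian with variance $x^\top M^2x/n$. For $\lambda_i\ge0$ summing to one and $a>0$,

$$
\Pr\Big(\sum_i\lambda_ix_i^2\le a\Big)\le e^{1/2}\prod_i(1+\lambda_i/a)^{-1/2}\le\sqrt{ea}.
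$$

So this variance is at least $a\rho W_1$ with probability at least $1-\sqrt{ea}$. By Markov's inequality, the conditional variance of the remainder is $o_P(\rho W_1)$. ∎

**Example 1.** Let $a_d=\mathbb E\max_jG_j\sim\sqrt{2\log d}$. The maximizing index is independent of $\sum_jG_j$, so symmetry gives

$$
T_1=\frac{a_d}{d-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}d\Big),\qquad W_1=\frac{a_d^2}{d-1},\qquad \zeta_s=1-\frac1d .
$$

Thus $K=O(\log^3d)$, and (25) gives $s\zeta_1\sim W_1$. This proves the formula for $\kappa$.

Each diagonal entry of $T_2$ equals $\{\mathbb E(\max_jG_j)^2-1\}/d\ge(a_d^2-1)/d$. Hence $W_2/W_1\ge(1-o(1))\log d$. Finally, (24) and Jensen's inequality give $\mathbb E|U-\theta|^2\ge\rho W_1+\rho^2W_2$. ∎

**Example 2.** With $y$ as above, the learner differs from $e_3\,1\{|y_1|>|y_2|\}$ by a vector of second moment at most $3/s$. The ensemble of this difference has variance at most $3/n=o(\rho^2)$.

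The indicator is even, and its second Hermite component is $(y_1^2-y_2^2)/(2\pi)$. The last identity in (24) does not use convexity. It shows that the components of order four and higher contribute variance at most $\mathbb E(\mathcal O/s)^4=O(\rho^4)$.

For $l=1,2$, the average of $y_l^2-1$ over all subsamples is

$$
\frac{s-1}{n-1}\big(n\bar Z_{n,l}^2-1\big)+O_P(n^{-1/2}).
$$

Dividing by $\rho$ gives the stated limit. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4

We keep the notation of Appendix A.3. Let $g_x=\langle\psi(x),h^{(1)}\rangle$, and define

$$
b(x)=\frac{s^2}{n^{3/2}}(\mathbb Eg_x^4)^{1/2},\qquad R(x)=\sum_{j\ge2}j\,v_j(x).
$$

By (3), $\int R\,dP_X\le C\delta v$, and so $v/2\le\int\sigma^2dP_X\le v$.

*Fourth moments.* Put

$$
F(x)^2=\sum_{r\ge0}\frac{\tau^r}{r!}\|\psi(x)^\top T_{1+r}\|^2,
$$

where $\psi(x)$ is contracted with the output index. Orthonormality and (17) give $\int F^2dP_X\le2a$.

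Let $\chi=\langle\psi(x),\Delta_1\rangle1_{\mathcal B}$. On $\mathcal B$ we have $|y_1|^2\le\tau\le1$. The argument for (19) therefore gives both $\chi^2\le eF(x)^2$ and $\mathbb E\chi^2\le2eF(x)^2/s$. Hence $(\mathbb E\chi^4)^{1/2}\le CF(x)^2/\sqrt s$.

The projection $\Pi_1$ has norm at most two on $L^4$. By (16) and $\Pr(\mathcal B^c)\le p_0$,

$$
(\mathbb Eg_x^4)^{1/2}\le CF(x)^2/\sqrt s+C|\psi(x)|^2\sqrt{p_0}.
$$

Integrating, and using $d\sqrt{p_0}\le a/\sqrt s$ and (23),

$$
\int b\,dP_X\le C\rho^{3/2}a\le C\sqrt\delta\,v. \tag{26}
$$

*Normal approximation.* As in [8], we use the following inequality of Chen and Shao [27]. Let $W=\sum_iW_i$, where $W_i$ is a centered function of $Z_i$ and $\mathbb EW^2=1$. Let $\Delta$ be any statistic, and let $\Delta^{(i)}$ be a statistic that does not depend on $Z_i$. Then the Kolmogorov distance from $W+\Delta$ to $N(0,1)$ is at most

$$
6.1\sum_i\mathbb E|W_i|^3+\mathbb E|W\Delta|+\sum_i\mathbb E|W_i(\Delta-\Delta^{(i)})| .
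$$

Take $W$ and $\Delta$ to be the Hájek projection and the remainder, each divided by $\sigma(x)$. Obtain $\Delta^{(i)}$ by integrating out $Z_i$. The H-decomposition gives

$$
\mathbb E\Delta^2\le\sum_i\mathbb E(\Delta-\Delta^{(i)})^2=R/\sigma^2 .
$$

Also $\mathbb E|g_x|^3\le(\mathbb Eg_x^2\,\mathbb Eg_x^4)^{1/2}$. Cauchy–Schwarz now yields

$$
\sigma^2\mathcal K\le6.1\,b+2\sigma\sqrt R .
$$

Integrating and using (26) proves the first bound.

*The jackknife.* Let $\hat\sigma_1^2$ and $\hat\sigma_2^2$ be the jackknife estimates formed from the Hájek projection and from the remainder. The triangle inequality gives $|\hat\sigma-\hat\sigma_1|\le\hat\sigma_2$.

The estimate $\hat\sigma_1^2$ is $s^2/n$ times the sample variance of the $g_x(Z_i)$. Hence $\mathbb E\hat\sigma_1^2=\sigma^2$ and $\mathbb E|\hat\sigma_1^2-\sigma^2|\le2b$.

For any U-statistic, the mean of the jackknife estimate is $n-1$ times the difference between its variances at sample sizes $n-1$ and $n$. By (1),

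$$
\mathbb E\hat\sigma_2^2=\sum_{j\ge2}\frac{j(n-1)}{n-j}\,v_j\le2R .
$$

It follows that

$$
\mathbb E|\hat\sigma^2-\sigma^2|\le2b+2\sigma\sqrt{2R}+2R .
$$

Integrating proves the second bound. ∎

### B.2 Proof of Proposition 2

Fix $x$, and normalize so that $\theta=0$ and $\zeta_s=1$. Let $U_2$ and $U_3$ be the complete ensembles with kernels $h_x^2$ and $|h_x|^3$.

Given the data, $U_N-U$ is an average of $N$ i.i.d. centered variables. Their variance is $\hat v=U_2-U^2$, and their third absolute moment is at most $8U_3$. By (1),

$$
\mathbb E|\hat v-1|\le\sqrt{\gamma s/n}+s/n,\qquad \mathbb EU_3\le\gamma^{3/4}.
$$

The conditional Kolmogorov distance between $U_N-U$ and $N(0,1/N)$ is at most

$$
C\big(U_3N^{-1/2}+|\hat v-1|\big).
$$

For $\hat v\ge1/2$, this follows from the classical Berry–Esseen theorem and a comparison of two centered normal laws. For $\hat v<1/2$, it is trivial.

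Taking expectations, $U_N$ is within Kolmogorov distance $C\{\gamma^{3/4}N^{-1/2}+\sqrt{\gamma s/n}\}$ of $U$ plus an independent $N(0,1/N)$ variable. Convolution does not increase Kolmogorov distance, so that sum is within $\mathcal K(x)$ of $N(0,\sigma^2+1/N)$. ∎
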